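\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{deff}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cut}{\mathrm{cut}_2}

\begin{document}

\title{\LARGE Feedback control for the sterile insect technique:\\
from the reduced model to the complete one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Release laws for the sterile insect technique can be designed on a reduced model with two compartments, in which the aquatic phase and the wild males are set at equilibrium. We study such laws on the complete model with four compartments, without separation of time scales. We only ask that the exit rates of the two neglected compartments add up to at least the female death rate. For a class of nonlinear feedbacks satisfying an explicit dissipativity condition, we construct a Lyapunov function showing that every trajectory approaches the set of equilibria. In this class, extinction is globally exponentially stable if and only if a static offspring number stays uniformly below one. We then prove that the non-negative backstepping law of Cristofaro and Rossi globally exponentially stabilizes the complete model for all its admissible gains. Under explicit restrictions on the tuning, on two death rates and on the natural population level, we also characterize exactly the parameter errors that this law tolerates.
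\end{abstract}

\section{Introduction}
The sterile insect technique (SIT) suppresses a mosquito population by releasing males whose matings give no offspring. A standard model \cite{strugarek} follows the aquatic phase $E$, the wild males $M$, the fertilized females $F$ and the sterile males $M_s$. Setting $E$ and $M$ at equilibrium gives a planar model \cite{almeida}, on which design is much easier. Cristofaro and Rossi \cite{CR} obtained in this way a non-negative backstepping law $u(F,M_s)$ which globally stabilizes extinction. In their simulations backstepping also worked on the complete model and tolerated parameter errors, whereas another law designed on the reduced model produced persistent oscillations. They left stability of the complete model and robustness as open problems.

Singular perturbation theory does not explain these observations. With the parameters of \cite{CR}, the aquatic phase, which the reduction treats as instantaneous, is the slowest compartment near extinction. The usual comparison principles are not available either, because the loop through the sterile males is negative while the life cycle is a positive loop.

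Other stabilizing laws are known. Impulsive feedbacks for a three-compartment model are given in \cite{BCDV}. For the complete model, Agbo Bidi, Almeida and Coron \cite{ABC} designed a backstepping state feedback, Agbo Bidi \cite{AB24,AB25} an observer and linear laws, and Bliman \cite{bliman} robust state and output feedbacks. These globally stabilizing laws use $E$ and $M$, measured or reconstructed, and act on the ratio $M_s/M$. They do not cover a controller that ignores both $E$ and $M$.

Our aim is to give conditions under which the reduced model can be trusted. Throughout, the population is viable and satisfies $\nu_E+\delta_E+\delta_M\ge\delta_F$, which holds whenever wild males do not outlive females. We prove three results.
\begin{itemize}
\item For feedbacks satisfying a regularity assumption and a scalar dissipativity inequality, every trajectory of the complete model approaches the set of equilibria, and global exponential stability passes from the reduced model to the complete one (Theorem~\ref{th:general}).
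\item The non-negative law of \cite{CR}, unchanged, globally exponentially stabilizes the complete model for all the gains allowed in \cite{CR} (Theorem~\ref{th:back}).
\item Under explicit restrictions on the tuning, on $\delta_F,\delta_s$ and on the natural female density, the same law stabilizes a population with different parameters exactly when a static inequality holds (Theorem~\ref{th:robust}).
\end{itemize}
The main tool is a Lyapunov function, obtained by writing the mating balance in logarithmic form and multiplying it by $\dot F/F$. Multiplying by a derivative is the idea behind Popov's criterion and Angeli's counterclockwise systems \cite{angeli}. The new part is the construction of storage functions for the two lags of the life cycle and for a non-monotone release law.

Section~\ref{sec:model} recalls the models and Section~\ref{sec:general} treats general feedbacks. The backstepping law is studied in Section~\ref{sec:back} and its robustness in Section~\ref{sec:robust}. Section~\ref{sec:concl} lists what remains open.

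\section{Mosquito population modeling}\label{sec:model}
The complete model is
\begin{equation}\label{eq:full}
\begin{aligned}
\dot E&=\beta_EF(1-E/k)-(\nu_E+\delta_E)E,&\qquad \dot M&=(1-\nu)\nu_EE-\delta_MM,\\
\dot F&=\nu\nu_EE\frac{M}{M+\gamma_sM_s}-\delta_FF,& \dot M_s&=u-\delta_sM_s .
\end{aligned}
\end{equation}
All parameters are positive. They are the oviposition rate $\beta_E$, the hatching rate $\nu_E$, the death rates $\delta_*$, the capacity $k$, the proportion $\nu<1$ of females and the competitiveness $\gamma_s$ of sterile males. The input $u\ge0$ is the release rate.

\begin{ass}\label{ass:plant}
The parameters satisfy
$$R_0:=\frac{\nu\beta_E\nu_E}{\delta_F(\nu_E+\delta_E)}>1,\qquad \nu_E+\delta_E+\delta_M\ge\delta_F .$$
\end{ass}
The second condition is much weaker than the premise of the reduction, which is that $\nu_E+\delta_E$ and $\delta_M$ are both large compared with $\delta_F$. The female density at the persistence equilibrium is $\bar F=\nu\nu_Ek(1-1/R_0)/\delta_F$.

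We measure time in units of $1/\delta_F$ and set
$$e=\frac Ek,\qquad f=\frac{\beta_EF}{k(\nu_E+\delta_E)},\qquad (m,s)=\frac{\delta_M}{(1-\nu)\nu_Ek}\,(M,\gamma_sM_s).$$
Under a feedback $u(F,M_s)$, the state $X=(e,m,f,s)$ solves
\begin{equation}\label{eq:sys}
\dot e=a\big(f(1-e)-e\big),\quad \dot m=b(e-m),\quad \dot f=\frac{Rem}{m+s}-f,\quad \dot s=\sigma(f,s).
\end{equation}
Here $R=R_0$, $a=(\nu_E+\delta_E)/\delta_F$, $b=\delta_M/\delta_F$, and $\sigma$ is the rescaled form of $u-\delta_sM_s$. Thus $a+b\ge1$. The fraction is set to zero when $m+s=0$. A solution is any non-negative, locally absolutely continuous function satisfying \eqref{eq:sys} almost everywhere. We will not need uniqueness.

We write $z^\pm=\max\{\pm z,0\}$, use the maximum norm, and put
$$h=h(f):=\frac f{1+f},\quad \ell:=h^{-1},\quad \bar f:=R-1,\quad \bar h:=1-\frac1R,\quad S_0(f):=Rh(\bar h-h)=\frac{h(Rh-f)}f .$$
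The reduced model is obtained by imposing $e=m=h$:
\begin{equation}\label{eq:red}
\dot f=\frac{Rh^2}{h+s}-f,\qquad \dot s=\sigma(f,s).
\end{equation}
Note that $s=S_0(f)$ is the level of sterile males that keeps $f$ at rest.

\begin{deff}
The origin is globally exponentially stable (GES) if there are $C,\gamma>0$ such that every solution satisfies $|X(t)|\le C\exp(-\gamma t)|X(0)|$ for $t\ge0$. It is locally exponentially stable (LES) if this holds whenever $|X(0)|$ is small enough.
\end{deff}
Below, $c$ and $C$ are positive constants that may change from line to line.

\section{Feedback control of the complete model}\label{sec:general}
We consider feedbacks that, at a frozen female density, drive the sterile males to a definite level.

\begin{ass}\label{ass:fb}
The feedback $u\ge0$ is locally Lipschitz, and $\sigma$ is Lipschitz on $[0,\bar f]\times\R^+$. There is $\lambda_0>0$ such that $\sigma(f,s)\le Cf-\lambda_0s$ for all $f,s\ge0$. For $0<f\le\bar f$ and $s\ge0$,
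$$\sigma(f,s)=\lambda(f,s)\big(\Sigma(f)-s\big),\qquad \lambda(f,s)\ge\lambda_0,\qquad \Sigma(f)\ge cf .$$
\end{ass}
Both assumptions are in force in this section. They imply that $\Sigma$ is Lipschitz, that $\Sigma(f)\le Cf$, and that $\lambda$ can be taken bounded. We define the \emph{static offspring number} and the upper elasticity of $\Sigma$ by
$$\cR(f):=\frac{Rh^2}{f(h+\Sigma(f))}=\frac{h+S_0(f)}{h+\Sigma(f)},\qquad \xi(f):=\limsup_{z\to f}\frac{\log\Sigma(z)-\log\Sigma(f)}{\log z-\log f}.$$
The non-zero equilibria of both models correspond to the solutions of $\cR(f)=1$, and $\cR(\bar f)<1$. For $0<f_*<\bar f$ we set
$$\Omega(f_*):=\{0<f\le f_*,\ \ 0<e,m\le h(f_*),\ \ f<Re,\ \ s>0\}.$$

\begin{lemma}\label{lem:basic}
\begin{enumerate}[i)]
\item There are $C,\gamma>0$ such that all solutions satisfy $|X(t)|\le\exp(Ct)|X(0)|$ and $|X(t)|\le C(1+\exp(-\gamma t)|X(0)|)$.
\item A bounded sequence of solutions has a subsequence converging locally uniformly to a solution.
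\item Every solution satisfies $\limsup_{t\to\infty}f<\bar f$. If $(e,f)(0)\ne0$ and $\limsup f<f_*<\bar f$, it eventually stays in $\Omega(f_*)$. A solution in $\Omega(f_*)$ remains there as long as $f\le f_*$.
\item If the origin is LES and all solutions tend to it, then it is GES.
\end{enumerate}
\end{lemma}
\begin{proof}
Item i) follows from $\dot e\le a(f-e)$, $\dot f\le Re-f$, $\dot s\le Cf-\lambda_0s$, and $\dot e\le-ae$ for $e\ge1$.

For ii) we use the Arzel\`a--Ascoli theorem and dominated convergence. The vector field is continuous outside $\{m=s=0<e\}$, and the equation for $m$ shows that the limit lies in this set at the initial time at most. By approximation, this also gives existence from every initial datum.

If $(e,f)(0)=0$, then $e,f$ remain zero and $X\to0$. Otherwise $e,m,f>0$ for $t>0$. The upper limits satisfy $m^\infty\le e^\infty\le h(f^\infty)$ and $f^\infty\le Re^\infty$, so $f^\infty\le\bar f$. If equality held, a limit of time translates would be a solution on $\R$ with $e\le\bar h$ and $f\le f(0)=\bar f$. Then $\dot f(0)=0$ forces $s(0)=0$, which is impossible since $\sigma(\bar f,0)>0$. Next, where $f\ge Re$ and $e\le h(f_*)$, we have $\dot f\le0$ and $\dot e\ge ae(R(1-e)-1)\ge ce$. So $f/e$ falls below $R$ and stays there. The other constraints in iii) are immediate.

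For iv), item ii) shows that solutions starting in a bounded set reach the LES neighbourhood within a uniform time. With the first bound in i), this gives the exponential estimate on bounded sets. The second bound extends it to all data.
\end{proof}

The condition that we impose on the feedback involves the functions
$$\omega(\zeta):=\zeta-1+\exp(-\zeta),\quad H(J):=\sup_{\varphi>-1}\big(J\varphi-\varphi\log(1+\varphi)\big),\quad H_0(\zeta):=(\exp\zeta-1)\,\omega'(\zeta).$$

\begin{lemma}\label{lem:H}
Let $w=\omega'(\zeta)$, $G\ge0$ and $J=\zeta+(1-G)w$, with $J\zeta>0$. Then $H(J)/H_0(\zeta)$ is at most
\begin{enumerate}[i)]
\item $\exp(-G)$ in all cases;
\item $\big((1-G/2)^+\big)^2$ if $G\ge1$ and $\zeta<0$;
\item $\big((1-G/2)^++w/3\big)^2$ if $G\ge1$ and $0<w\le0.54$.
\end{enumerate}
\end{lemma}
\begin{proof}
At the point $z+\omega'(z)$ the supremum defining $H$ is attained at $\varphi=\exp z-1$. There $H=H_0(z)$ and $H'/H=1/\omega'(z)$. Since $|\omega'(z)|\le|w|$ for $z$ between $0$ and $\zeta$, integrating $H'/H$ from $J$ to $\zeta+w$ gives i).

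In case ii) we have $(2-G)\zeta\le J<0$ and $H_0(\zeta)\ge\zeta^2$. Also $H(J)\le J^2/4$, because $\varphi\log(1+\varphi)\ge\varphi^2$ for $\varphi<0$.

In case iii), the bound $J-\log(1+\varphi)\le\exp(J)/(1+\varphi)-1$ gives $H(J)\le(\exp(J/2)-1)^2$. Hence
$$\sqrt{H(J)/H_0(\zeta)}\le\frac{\exp((1-G)w/2)-\sqrt{1-w}}w .$$
We may assume $G\le2$. It remains to use $\exp(-z)\le1-z+z^2/2$ for $z\ge0$, and $1-\sqrt{1-w}\le w/2+w^2/5$ for $0<w\le0.54$.
\end{proof}

\begin{deff}\label{def:diss}
Let $\kappa>0$. The feedback is \emph{$\kappa$-dissipative at $f$} if, for every $s>0$, the numbers $\zeta=\log(\Sigma(f)/s)$ and $J=\zeta+\xi(f)\omega'(\zeta)/\kappa$ satisfy
$$J\zeta\le0\qquad\text{or}\qquad \kappa H(J)\le\lambda(f,s)H_0(\zeta).$$
\end{deff}
By Lemma~\ref{lem:H}\,i), it is enough that $\xi\le\kappa\le\lambda$. In words, the sterile males should approach their target at a rate at least $\delta_F$ times the elasticity of that target.

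From now on $\varphi:=\dot f/f>-1$ and $\zeta:=\log(\Sigma(f)/s)$. We first build a storage function for the sterile males. The minimization in its definition removes the need for any lower bound on $\xi$.

\begin{lemma}\label{lem:W}
Let the feedback be $\kappa$-dissipative on $(0,f_*]$. There is a locally Lipschitz function $W(f,s)$, with $0\le W\le\omega(\zeta)/\kappa$, such that almost everywhere along solutions in $\Omega(f_*)$
$$\dot W\le\varphi\log(1+\varphi)-\varphi\zeta .$$
\end{lemma}
\begin{proof}
Put $x=\log f$ and $\zeta_z=\log(\Sigma(\exp z)/s)$. Let $W=W_++W_-$, where
$$W_+=\min_{x\le y\le\log f_*}\Big\{\int_x^y\zeta_z^+\,dz+\frac{\omega(\zeta_y^+)}\kappa\Big\},\qquad
W_-=\min_{y\le x}\Big\{\int_y^x\zeta_z^-\,dz+\frac{\omega(-\zeta_y^-)}\kappa\Big\}.$$
Since $\zeta_z\to-\infty$ as $z\to-\infty$, minimizers exist and are locally bounded. So $W$ is locally Lipschitz, and the choice $y=x$ gives its upper bound. Fix a time at which $\dot W$ exists. If $\zeta=0$, then $W=0$, hence $\dot W=0$, and the inequality holds.

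Let $\zeta>0$. Near this time $W=W_+$ and $s$ increases, and the expression being minimized is non-increasing in $s$. Let $y$ be a minimizer. If $y>x$ or $\varphi<0$, the same $y$ is admissible slightly later, so $\dot W\le-\varphi\zeta$. Otherwise $y=x$ and $\varphi\ge0$. The competitor $y=x(t)$ then gives
$$\dot W+\varphi\zeta\le\varphi\zeta+\frac{\omega'(\zeta)}\kappa\Big(\xi\varphi-\frac{\dot s}s\Big)=J\varphi-\frac\lambda\kappa H_0(\zeta).$$
If $J\zeta\le0$ this is non-positive. If $J\zeta>0$ it is at most $J\varphi-H(J)\le\varphi\log(1+\varphi)$.

For $\zeta<0$, we have $W=W_-$, $s$ decreases, and the minimized expression is non-decreasing in $s$. We keep $y$ fixed if $y<x$ or $\varphi>0$, and take $y=x(t)$ otherwise. The same two estimates follow.
\end{proof}

The distance from the reduced model is measured by $A:=\log(f/\ell(e))$ and $B:=\log(e/m)$. We set
$$\Phi(A):=A\exp A-\exp A+1,\qquad \cE:=a\Phi(A)+bB(\exp B-1),\qquad U(f):=\int_{f_*}^f\log\frac{\Sigma(z)}{S_0(z)}\,\frac{dz}z .$$
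The function $\cE$ is non-negative and vanishes only when $e=m=h$.

\begin{prop}\label{prop:lyap}
Let the feedback be $\kappa$-dissipative on $(0,f_*]$, with $f_*<\bar f$. There is a locally Lipschitz function $\cL\ge U(f)$ on $\Omega(f_*)$ such that $\dot\cL\le-\cE$ almost everywhere along solutions. Moreover, $\cL-U(f)$ is bounded on any set where the ratios of $e$, $m$, $s$ and $Re-f$ to $f$ lie between positive constants.
\end{prop}
\begin{proof}
Let $\alpha=\exp A-1$ and $\beta=\beta(B)=\frac ba(\exp B-1)$, so that $\dot e/e=a\alpha$ and $\dot m/m=a\beta$. Let $B_1=\log(1+a/b)$, so that $\beta(B_1)=1$. We take $\cL=U+W+L_1+L_2+L_3$ with
\begin{gather*}
L_1=\int_{\ell(e)}^f\log\frac{Rh(z)-z}{Re-z}\,\frac{dz}z,\qquad L_2=\int_{\ell(m)}^f\log\frac{h(z)}m\,\frac{dz}z,\\
L_3=\int_0^B\min\{\beta(z),1\}\,dz+(B-B_1)^+A^- .
\end{gather*}
These are well defined and non-negative, because $f$ and $\ell(e)$ are smaller than both $Re$ and $\bar f$. The last claim of the statement is read off the formulas.

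Since $\alpha$ has the sign of $A$ and $Re/(Re-z)\ge1$, and since $\beta\log(\ell(e)/\ell(m))\ge\beta B$,
$$\dot L_1\le-\varphi\log\frac{Re-f}{Rh-f}-a\alpha A,\qquad \dot L_2\le-\varphi\log\frac mh-a\beta(A+B).$$
Adding $\dot U$ and using Lemma~\ref{lem:W}, we obtain
$$\dot\cL\le\varphi\log(1+\varphi)-\varphi\Theta-a(\alpha+\beta)A-a\beta B+\dot L_3,\qquad \Theta:=\log\frac{m(Re-f)}{fs}.$$
The equation for $f$ reads $\exp\Theta=1+\varphi(m+s)/s$. Therefore $\varphi\Theta\ge\varphi\log(1+\varphi)$, and it remains to show that
$$I:=(\alpha+\beta)A-\dot L_3/a\ge\Phi(A)=(1+\alpha)A-\alpha .$$
We have $\dot B=a(\alpha-\beta)$. The last term of $L_3$ has zero derivative almost everywhere on the set where it vanishes. There are three cases.

If $\beta\le1$, then $I=\alpha A-\beta(\alpha-A)+\beta^2\ge\Phi(A)$, because $\alpha\ge A$.

If $\beta>1$ and $A\ge0$, then $I=\Phi(A)+(\beta-1)A+\beta\ge\Phi(A)$.

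If $\beta>1$ and $A<0$, then $-\dot A=-\varphi+a\alpha/(1-e)\le1$. Using $a+b\ge1$,
$$B-B_1\le\exp(B-B_1)-1=\frac{a(\beta-1)}{a+b}\le a(\beta-1).$$
Hence $\dot L_3/a\le(1-A)(\alpha-\beta)+\beta-1$, which gives $I\ge2\alpha A-\alpha+1\ge\Phi(A)$.
\end{proof}

The function $\cL$ need not be bounded below near the origin, so a further argument is required to draw conclusions from it.

\begin{prop}\label{prop:local}
Let the feedback be $\kappa$-dissipative on $(0,f_*]$, with $f_*<\bar f$.
\begin{enumerate}[i)]
\item The $\omega$-limit set of any solution with $\limsup f<f_*$ consists of equilibria.
\item If $\sup_{(0,f_*]}\cR<1$, the origin is LES.
\end{enumerate}
\end{prop}
\begin{proof}
We will use that, on a bounded time interval, $\int\cE\to0$ forces $\exp A$ and $\exp B$ to tend to $1$ in $L^1$.

i) If $f\to0$, then $X\to0$. Otherwise the solution enters $\Omega(f_*)$ and $\cL$ is bounded below along a sequence of times tending to infinity, so $\int^\infty\cE<\infty$. In any limit of time translates, $e$ and $m$ are therefore constant, and so is $f=\ell(e)$. Then $s$ is a bounded solution on $\R$ of $\dot s=\sigma(f,s)$, and it is constant by Assumption~\ref{ass:fb}.

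ii) We claim that there are $\tau,c>0$ such that $\int_t^{t+\tau}\cE\ge c$ for all solutions lying in $\Omega(f_*)$ on $[t,t+\tau]$. If not, there are solutions $X_j$ in $\Omega(f_*)$ with $\int_{-j}^j\cE\to0$. Put $z_j=\ell(e_j(0))$. Then $e_j/h(z_j)\to1$ locally uniformly, while $f_j/z_j$ and $e_j/m_j$ tend to $1$ in $L^1_{\rm loc}$. The deficit $d_j=(1-s_j/\Sigma(z_j))^+\le1$ satisfies
$$\dot d_j\le-\lambda_0d_j+C|f_j/z_j-1|,$$
so it tends to zero locally uniformly. The functions $Re_jm_j/(z_j(m_j+s_j))$ are locally uniformly bounded. Along a subsequence their upper limit is at most $\sup_{(0,f_*]}\cR<1$ almost everywhere. But they equal $(\dot f_j+f_j)/z_j$, which tends to $1$ in distributions. This proves the claim.

The quantity $fU'(f)=\log(\Sigma/S_0)$ lies between positive constants. By the claim and Proposition~\ref{prop:lyap}, there is $\gamma_1>0$ such that, as long as the solution stays in $\Omega(f_*)$,
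\begin{equation}\label{eq:decay}
f(t)\le Cf(t_0)\exp(-\gamma_1(t-t_0)),\qquad t\ge t_0 .
\end{equation}
Here $C$ depends only on an upper bound for $\cL-U$ at time $t_0$. We now choose $t_0$ so that this bound is uniform.

Let $N=|X(0)|>0$ be small and $0<\gamma\le\frac12\min\{1,a,b,\lambda_0,\gamma_1\}$. The following constants do not depend on $N$ or $\gamma$. While $f\le2N\exp(-\gamma t)$, the linear inequalities for $e,m,s$ give $|X|\le CN\exp(-\gamma t)$. If this holds forever we are done. Otherwise let $t_0$ be the first time of equality.

Since $\dot f\le Re$, there is $\tau_0>0$ with $t_0\ge\tau_0$ and $f\ge f(t_0)/2$ on $[t_0-\tau_0,t_0]$. The equations for $e,m,s$ then show that these three are comparable to $f$ at $t_0$. Also $\varphi(t_0)\ge-\gamma$, so for $\gamma$ small
$$Re/f=(1+\varphi)(1+s/m)\ge1+c\qquad\text{at }t_0 .$$
Thus $X(t_0)\in\Omega(f_*)$ and \eqref{eq:decay} holds with a uniform constant. For $N$ small the solution never leaves $\Omega(f_*)$. Hence $f$, and then $|X|$, is bounded by $CN\exp(-\gamma t)$ for all $t$.
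\end{proof}

\begin{theo}\label{th:general}
Let Assumptions~\ref{ass:plant} and \ref{ass:fb} hold, and let the feedback be $\kappa$-dissipative on $(0,\bar f)$ for some $\kappa>0$. This is the case if $\Sigma(f)/f^\kappa$ is non-increasing and $\lambda\ge\kappa$. Then, for the complete model:
\begin{enumerate}[i)]
\item every solution approaches the set of equilibria;
\item all solutions tend to the origin if and only if $\cR<1$ on $(0,\bar f]$;
\item the origin is GES if and only if $\sup_{(0,\bar f]}\cR<1$.
\end{enumerate}
In particular, if the origin is GES for the reduced model \eqref{eq:red}, it is GES for the complete model.
\end{theo}
\begin{proof}
Items i), ii) and sufficiency in iii) follow from Lemma~\ref{lem:basic} and Proposition~\ref{prop:local}, since $\cR$ is continuous and $\cR(\bar f)<1$.

Suppose that the origin is GES for either model. There is no other equilibrium, so $\cR<1$. If $\sup\cR=1$, then $\cR(f_j)\to1$ for some $f_j\to0$. At the point $f=f_j$, $e=m=h(f_j)$, $s=\Sigma(f_j)$ the vector field is $o(f_j)$. It is Lipschitz, uniformly in $j$, on the ball of radius $cf_j$ around this point. The solution starting at the centre stays in this ball for a time tending to infinity, which contradicts exponential stability.
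\end{proof}

\section{Backstepping control}\label{sec:back}
We recall the law of \cite{CR}. Let $g(F,M_s)$ be the recruitment term $\nu\nu_EEM/(M+\gamma_sM_s)$, with $E$ and $M$ at their equilibrium values for the given $F$. The admissible design parameters are
\begin{equation}\label{eq:gains}
\bar F<F_2<\hat F,\qquad \varrho>0,\qquad \delta_F<\eta<\delta_s,
\end{equation}
together with a smooth non-increasing function $\chi$, equal to $1$ for $F\le F_2$ and to $0$ for $F\ge\hat F$. Put
$$M_s^*(F)=\frac{(1-\nu)\nu_E\beta_E^2kF(\hat F-F)}{\gamma_s\delta_M(\beta_EF+k(\nu_E+\delta_E))^2},\qquad \pi(F,M_s)=\frac{g(F,M_s)-g(F,M_s^*(F))}{M_s-M_s^*(F)}\,F,$$
with $\pi$ extended by continuity. Let $\cut(x,y)=0$ if $x<0<y$, and $\cut(x,y)=xy$ otherwise. The feedback is
\begin{equation}\label{eq:law}
\tilde u^\star=\chi(F)\Big[(\delta_s-\eta)M_s+\eta M_s^*-\varrho\pi+\cut\big((M_s^*)',\,g-\delta_FF\big)\Big].
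\end{equation}

We pass to the variables of \eqref{eq:sys}. Let $\hat f$ correspond to $\hat F$, and measure $\eta$ in units of $\delta_F$, so that $\eta>1$. Define
\begin{gather*}
Q=1+\hat f,\qquad \theta=R/Q<1,\qquad \hat h=1-1/Q,\qquad T=Qh(1-h),\\
q=\frac hT=\frac1{Q(1-h)},\qquad p=1-q,\qquad \mu=\hat h-2h=p(1-h)-h .
\end{gather*}
Then $M_s^*$ becomes $S=pT$, and $fS'=\mu T$. Where $\chi=1$, we have $\sigma=V-\eta s$ with
\begin{equation}\label{eq:V}
V=T\Big[\eta p+\frac rY+\cut\Big(\mu,\frac\theta Y-1\Big)\Big],\qquad Y=\frac{h+s}T,\qquad r=\frac{r_0}{(1-h)^4}.
\end{equation}
The constant $r_0>0$ is proportional to $\varrho$, and the term $Tr/Y=r_0Q^2f^2/(h+s)$ comes from $-\varrho\pi$. The function $V$ is Lipschitz on $[0,\hat f]\times\R^+$, and $(\eta-1)S\le V\le Cf$ because $\mu\le p$.

Let $f\le\bar f$, which means $q\le\theta$. Then $\sigma>0$ for $Y\le\theta$. For $Y\ge\theta$,
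$$\frac\sigma T=(y-Y)\Big(\eta+\frac{\theta\mu+r}{yY}\Big),$$
where $y$ is the unique root larger than $\theta$ of
\begin{equation}\label{eq:y}
\eta y^2-(\eta-\mu)y-\theta\mu-r=0 .
\end{equation}
If $\theta\mu+r\ge0$, then $V$ is non-increasing in $s$ and $\lambda\ge\eta$. Otherwise $\mu<0$ and $y\ge1$, and we get $\lambda\ge\eta-1$; see \eqref{eq:lambda} below. So Assumption~\ref{ass:fb} holds. Since $y$ is smooth in $h\in[0,\bar h]$,
\begin{equation}\label{eq:static}
\Sigma=T(y-q),\qquad \cR=\theta/y,\qquad \sup\nolimits_{(0,\bar f]}\cR<1 .
\end{equation}

We do not prove dissipativity for all gains. Instead, we prove it at the densities where the release is moderate, and use a barrier where the release is strong. The two ranges are separated by the sign of the affine function
$$\Lambda(n):=3\theta^2(\bar h-n)-\tfrac12\theta(\hat h-n)-r_0 .$$
As $\Lambda(\bar h)<0$, there is $n_*\in[0,\bar h)$ such that $\Lambda>0$ on $[0,n_*)$ and $\Lambda\le0$ on $[n_*,\bar h]$.

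\begin{lemma}\label{lem:barrier}
For each $n_1<\bar h$ there are $\tau,c_1>0$ with the following property. Let $n\in[n_*,n_1]$, and let a solution satisfy $0<e,m,h\le n$ on $[t_0-\tau,t_0]$. If $h\ge(1-c_1)n$ at $t_0$, then $\varphi(t_0)\le-c_1$.
\end{lemma}
\begin{proof}
Let $\Psi=R(\bar h-n)h^3/n^2$, so that $\Psi\le S_0(f)\le S$. Let $A_0=S-\mu^+T-(3h-2)^+\Psi\ge0$. We first show that
\begin{equation}\label{eq:bar}
A_0(h+\Psi)+\theta T^2\mu^+\ge\tfrac12\theta T^2(\hat h-n).
\end{equation}
From $R(\hat h-\bar h)=1-\theta$ and $\theta=R(\hat h-h)q/p$ we get
$$h+\Psi\ge\theta h+R(\hat h-n)\frac{h^3}{n^2}\ge\theta T(\hat h-n)\frac{q+ph^2/n^2}{p(1-h)} .$$
So it suffices to prove
$$I:=\frac{A_0\,(q+ph^2/n^2)}{pT(1-h)}+\frac{\mu^+}{\hat h-n}\ge\frac12 .$$

Let $\mu<0$. Then $h>n/2$, $1-h<1/(1+p)$ and $A_0\ge pT\min\{1,3(1-h)\}$. Hence $I\ge4/3$ if $h\ge2/3$, and $I\ge(1+p)(q+p/4)\ge1/2$ otherwise.

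Let $\mu\ge0$. Then $A_0=(1+p)hT$. Put $x=h/\hat h\le1/2$ and $v=n/\hat h$, so that $h^2/n^2\ge x^2/v$ and $x^2/v\le1/2$. Concavity in $p$ gives $(1+p)(q+px^2/v)\ge2x^2/v$. By the Cauchy--Schwarz inequality,
$$I\ge\frac{2x^3}{(1-x)v}+\frac{1-2x}{1-v}\ge\Big(\sqrt{\frac{2x^3}{1-x}}+\sqrt{1-2x}\Big)^2 .$$
This is at least $1/2$ if $x\le1/4$. For $x\ge1/4$, the second root is at least $(2-4x)/\sqrt2$. The first is at least $(4x-1)/\sqrt2$, because $4x^3-(1-x)(4x-1)^2=(2x-1)^2(5x-1)$. This proves \eqref{eq:bar}.

Now put $z=s/\Psi$. We have $\Psi\dot z=\sigma-3(1-h)s\varphi$ and $1+\varphi\le Rn^2/(f(n+s))\le Rn^2/(f(h+s))$. Therefore
$$\Psi\dot z\ge(\eta-1)(S-s)+\Big\{S-\mu^+T-(3h-2)^+s+\frac{T^2\big(r+\theta\mu^+-3z\theta^2(\bar h-n)\big)}{h+s}\Big\}.$$
For $z\le1$ the braces are non-negative, by \eqref{eq:bar}, $\Lambda(n)\le0$ and $h+s\ge z(h+\Psi)$. For $z\ge1$ they are at least $-C(z-1)h$. Moreover $S-S_0\ge ch$ and $\Psi\le Rh$. So there is $c_2>0$, independent of $n$, such that $\dot z\ge c_2$ whenever $z\le1+c_2$.

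With $\tau=(1+c_2)/c_2$ we get $z(t_0)\ge1+c_2$. At that time,
$$1+\varphi\le\frac{\ell(n)}f\cdot\frac{1+R(\bar h-n)}{1+(1+c_2)R(\bar h-n)h^3/n^3}.$$
Since $n\le n_1<\bar h$, the right-hand side is at most $1-c_1$ when $h\ge(1-c_1)n$ and $c_1$ is small.
\end{proof}

We turn to the range $\Lambda(h)\ge0$. This condition reads
\begin{equation}\label{eq:moderate}
r\le\frac{\theta(3\theta-3q-p/2)}{(1-h)^3},\qquad\text{and it implies}\qquad \theta\ge\theta_1:=1-\frac{5p}6 .
\end{equation}
With $D=f\,d/df$ we have $DT=(1-2h)T$, $D\mu=-2h(1-h)$ and $Dr=4hr$. We differentiate \eqref{eq:y} and then use \eqref{eq:y} to eliminate $r$. This gives
\begin{equation}\label{eq:G}
G:=1-\xi=h\,\frac{\Xi-q}{y-q},\qquad \Xi:=2y-\frac{Dy}h=2\,\frac{(\eta-1-\mu+h)(y-\theta)+\theta(\eta+\mu)}{2\eta y-\eta+\mu}.
\end{equation}
The last denominator is positive, because $y$ is the larger root of \eqref{eq:y}.

\begin{lemma}\label{lem:xi}
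If $0<h<\bar h$ and $\Lambda(h)\ge0$, then $G\ge0$.
\end{lemma}
\begin{proof}
Put $P=1+p$ and $c_0=1+\mu-h-\eta p\le1-2h$. Since $\theta\le1$,
\begin{align*}
\tfrac12(\Xi-q)(2\eta y-\eta+\mu)&=-c_0y+\theta(2\mu+1-h)+\tfrac12q(\eta-\mu)\\
&\ge\theta\big[\tfrac12P(\eta+\mu)-c_0(y/\theta-1)\big].
\end{align*}
This settles the case $c_0\le0$. If $c_0>0$, then $f<1$, and we need $y/\theta\le Z:=1+K$, where $K=P(\eta+\mu)/(2c_0)$. By \eqref{eq:y} and \eqref{eq:moderate}, it is enough that
$$\eta Z^2-\frac{(\eta-\mu)Z+\mu}\theta-\Big(3-\frac{3q+p/2}\theta\Big)(1+f)^3\ge0 .$$
For fixed $h,p,\eta$ this expression is affine in $1/\theta$, so we check it at $\theta=1$ and $\theta=\theta_1$. Note that $\eta+\mu\ge P(1-h)$, whence $K\ge P^2/(2(1-f))\ge2p$.

At $\theta=1$ we need $K(\eta K+\eta+\mu)\ge\frac52p(1+f)^3$. Since $P^4\ge8p$ and $P^3\ge6p$, the left-hand side is at least
$$p\Big(\frac2{(1-f)^2}+\frac3{1-f^2}\Big)\ge p(5+4f+9f^2+8f^3)\ge\tfrac52p(1+f)^3 .$$

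At $\theta=\theta_1$, after multiplication by $\theta_1/(\eta K)$, the inequality becomes
$$\theta_1K+\frac{\eta+\mu}\eta\ge\frac{5p}3+\frac{5p}{6K}.$$
From $\mu\le p$ we get $(\eta+\mu)/\eta\ge c_0+h+p$. From $c_0+h\le1$ we get $K\ge P^2/(2(c_0+h))$. So the left-hand side is at least $P\sqrt{2\theta_1}+p\ge P/\sqrt3+p\ge5p/3+5/12$. This suffices, as $K\ge2p$.
\end{proof}

The next lemma deals with the decreasing branch of $M_s^*$. There the last term of \eqref{eq:law} can make $\lambda$ small, and we show that a small elasticity compensates for this.

\begin{lemma}\label{lem:diss}
If $0<h<\bar h$ and $\Lambda(h)\ge0$, the feedback \eqref{eq:law} is $1$-dissipative at $f$.
\end{lemma}
\begin{proof}
If $\theta\mu+r\ge0$, then $\lambda\ge1$, and Lemmas~\ref{lem:H} and \ref{lem:xi} conclude. Otherwise put
$$v=-\frac\mu\eta,\qquad d=-\frac{\theta\mu+r}{\eta\theta y}>0,\qquad w=\omega'(\zeta)=\frac{y-Y}{y-q},\qquad w_1=\frac{y-\theta}{y-q}.$$
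From \eqref{eq:y} and the definition of $\mu$,
\begin{equation}\label{eq:rel}
y-1=v-\theta d\ge0,\qquad dy\le v\le h,\qquad p+v\le(1+p)h .
\end{equation}
For $Y\ge\theta$ we have $\lambda=\eta(1-d\theta/Y)$. For $Y\le\theta$, $V$ is non-increasing in $s$, so $\lambda\ge\eta(1-dw_1/w)$, with $w\ge w_1$. Hence
\begin{equation}\label{eq:lambda}
\lambda\ge\eta(1-d)\ \text{ for all }s,\qquad \lambda\ge1-dw_1/w\ \text{ if }\zeta>0 .
\end{equation}
These bounds do not use $\Lambda(h)\ge0$, and $\eta d\le|\mu|\le1$.

\smallskip\emph{Step 1: $\Xi\ge v+h$ and $\Xi\ge1+d$.} By \eqref{eq:G}, $\Xi\ge N_1/N_2$, where
$$N_1=2(v+h)(y-\theta)+2\theta(1-v),\qquad N_2=2y-1-v .$$
The difference $N_1-(v+h)N_2=(v+h)(1+v-2\theta)+2\theta(1-v)$ is affine in $\theta$. It is non-negative at $\theta=0$ and $\theta=1$, which gives the first bound.

For the second, put $\bar v=1-v$, $\bar\theta=1-\theta\le p$, $x=v-d\ge0$ and $z=2\bar\theta/(1+\bar\theta)\in[0,1]$. Then $y-1=x+\bar\theta d$ and $1-h\le\bar v/(1+\bar\theta)$. Thus
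\begin{align*}
N_1-(1+d)N_2&=2x(y-1)+4v\bar\theta+\bar v(\bar v+x)-2(1-h)\big(x+\bar\theta(1+d)\big)\\
&\ge2x^2+\bar v^2-(1-z)\bar vx+z(v-\bar v)\\
&=(1-z)(2x^2-\bar vx+\bar v^2)+z(2x^2+v^2)\ge0 .
\end{align*}

\emph{Step 2: $d\le0.55$.} By \eqref{eq:rel}, $y-q\le h(1+p-\theta d)$. Using $\theta\ge\theta_1$ and monotonicity in $p$,
$$G\ge\frac{p+d}{1-d+p(1+5d/6)}\ge\min\Big\{\frac d{1-d},\frac{1+d}{2-d/6}\Big\}\ge-\log(1-d).$$
In the last step we used $(1+d)/(2-d/6)\ge1.46\,d\ge-\log(1-d)$ on $[0,0.55]$. Lemma~\ref{lem:H}\,i) and \eqref{eq:lambda} conclude.

\smallskip\emph{Step 3: $0.55\le d\le0.73$.} For any $d\ge0.55$ we have $y\le v/d\le v+h$. The number $K=2h+1/h-1\ge2\sqrt2-1$ satisfies $Kd\ge1$. Since $(1-h)q\ge1-2h+v$ and $v\le h$,
$$h(v+h)+(Kd-h)q\ge(1-h)^2+v(1+h)\ge Kv .$$
Consequently,
\begin{equation}\label{eq:Gd}
G\ge\frac{dh(v+h-q)}{v-qd}\ge d\Big(2h+\frac1h-1\Big).
\end{equation}
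For $d\le0.73$ this gives $G\ge1.82\,d\ge-\log(1-d)$, and we conclude as before.

\smallskip\emph{Step 4: $\delta:=1-d<0.27$.} Since $h\ge d>1/\sqrt2$, \eqref{eq:Gd} gives $G\ge G_0:=2-3\delta+2\delta^2\ge1.33$. If $\zeta<0$, Lemma~\ref{lem:H}\,ii) gives $H/H_0\le(3\delta/2)^2\le\delta$, as required.

Let $\zeta>0$. By Lemma~\ref{lem:H}\,i) and \eqref{eq:lambda}, we may assume that $\exp(-G)$ exceeds both $\delta$ and $1-dw_1/w$. Then $G<\log(1/\delta)$ and $w<dw_1/0.73$. From $h\ge dy$ and $\Xi\ge2dy$,
$$G=h+h\,\frac{\Xi-y}{y-q}\ge d+\frac{d(2d-1)y^2}{y-q}.$$
By \eqref{eq:rel}, $d(y-\theta)\le y-1$. Also $(y-1)/y^2\le d\delta$, because $y\le1/d<2$. Therefore $dw_1\le\delta(G-d)/(2d-1)$, and
$$w\le3\delta(G-d)\le3\delta\big(\log(1/\delta)-0.73\big)\le3\exp(-1.73)<0.54 .$$
By Lemma~\ref{lem:H}\,iii), it remains to check that $(1-G/2)^++\delta(G-d)\le\sqrt\delta$. For $G\ge2$ the left-hand side is at most $\delta\log(1/\delta)\le\sqrt\delta$. For $G\le2$ it decreases with $G$, and at $G_0$ it equals $\delta(\frac52-3\delta+2\delta^2)$. Finally, $\sqrt\delta(\frac52-3\delta+2\delta^2)$ is increasing and is smaller than $0.96$ at $\delta=0.27$.
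\end{proof}

The two ranges can now be joined.

\begin{theo}\label{th:back}
Let Assumption~\ref{ass:plant} hold. For every choice of the design parameters in \eqref{eq:gains}, the feedback \eqref{eq:law} makes the extinction equilibrium of the complete model \eqref{eq:full} globally exponentially stable. The total release satisfies $\int_0^\infty\tilde u^\star\,dt\le C|X(0)|$.
\end{theo}
\begin{proof}
We first show that every solution tends to zero. By Lemma~\ref{lem:basic}, $n_\infty:=\limsup h<\bar h$, and the upper limits of $e$ and $m$ are at most $n_\infty$. If $n_\infty=0$ we are done. Otherwise there are times $t_j\to\infty$ at which $h\to n_\infty$ and $\varphi\to0$. If $n_\infty\ge n_*$, this contradicts Lemma~\ref{lem:barrier} with $n$ slightly larger than $n_\infty$. If $n_\infty<n_*$, Lemma~\ref{lem:diss} allows us to apply Proposition~\ref{prop:local}\,i) with $f_*=\ell(n_*)$. By \eqref{eq:static} the origin is the only equilibrium, so $X\to0$.

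We next show that the origin is LES. If $n_*>0$, this is Proposition~\ref{prop:local}\,ii). If $n_*=0$, take $\tau,c_1$ from Lemma~\ref{lem:barrier} with $n_1=\bar h/2$. Let $N=|X(0)|>0$ and $0<\gamma<\min\{1,a,b,c_1\}$. Suppose that $f$ reaches $KN\exp(-\gamma t)$ at a first time $t_0$. By Lemma~\ref{lem:basic}\,i), we can fix $K>1$, independent of $\gamma$ and $N$, so that $t_0>\tau$. Up to time $t_0$,
$$e,m,h\le C_\gamma KN\exp(-\gamma t),\qquad C_\gamma=(1-\gamma/a)^{-1}(1-\gamma/b)^{-1}.$$
For $\gamma$ and $N$ small, Lemma~\ref{lem:barrier} applies with $n=C_\gamma\exp(\gamma\tau)f(t_0)$. It gives $\varphi(t_0)\le-c_1<-\gamma$, which contradicts the choice of $t_0$. So $f$, and then $|X|$, is bounded by $CN\exp(-\gamma t)$.

Lemma~\ref{lem:basic}\,iv) now gives GES. The bound on the release follows from $\tilde u^\star\le C|X|$.
\end{proof}

\section{Robustness}\label{sec:robust}
We now compute \eqref{eq:law} from nominal parameters, marked with a superscript $0$, for which Assumption~\ref{ass:plant} and \eqref{eq:gains} hold. We apply it to a population with other constant parameters, written without superscript. In the statements $\eta$ is in its original units, and $\bar F$, $\bar f$ and $\cR$ refer to the true population.

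\begin{theo}\label{th:robust}
Let $\eta\ge\frac52\delta_F^0$ and $\beta_E^0\hat F\ge5k^0(\nu_E^0+\delta_E^0)$. Let the true parameters satisfy Assumption~\ref{ass:plant}, $\bar F\le F_2$, and
\begin{equation}\label{eq:rates}
|\delta_s-\delta_s^0|\le\tfrac12\delta_F^0,\qquad \delta_F+\delta_F^0\le\min\{\eta,\ \eta+\delta_s-\delta_s^0\}.
\end{equation}
Then every solution of the complete model approaches the set of equilibria. Extinction is GES if and only if $\sup_{(0,\bar f]}\cR<1$.
\end{theo}
\begin{proof}
We verify the hypotheses of Theorem~\ref{th:general} with $\kappa=1$, using the nominal rescaled variables. For $F\le F_2$ we have $\sigma=V-\tilde\eta s$, with $V$ as in \eqref{eq:V} and $\tilde\eta=\eta+(\delta_s-\delta_s^0)/\delta_F^0$. In these units $\eta\ge5/2$, $|\tilde\eta-\eta|\le1/2$ and $Q\ge6$.

The bounds on $V$ give a zero $\Sigma=T(y-q)\ge(\eta-1)S/\tilde\eta$ of $\sigma$. If $\mu\ge0$, then $\lambda\ge\tilde\eta$. If $\mu<0$, then $V\ge\eta S$, so $y\ge\min\{1,\eta/\tilde\eta\}$. The difference quotients of $Y\mapsto|\mu|(1-\theta/Y)^+$ based at $y$ are at most $1/y$. In both cases, by \eqref{eq:rates},
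$$\lambda\ge\min\{\eta,\tilde\eta\}-1\ge\delta_F/\delta_F^0 .$$
So Assumption~\ref{ass:fb} holds, with $\lambda\ge1$ in the true time unit.

It remains to show that $\Sigma/f$ is non-increasing. At almost every $f$ we may differentiate $V(f,\Sigma)=\tilde\eta\Sigma$ along one of the two smooth branches of $V$. This gives
$$(\Sigma-f\Sigma')(\tilde\eta-V_s)=V-fV_f-sV_s=:hT\,I,\qquad \tilde\eta-V_s>0 .$$
With $z=\theta/y$, a direct computation yields
$$I=\eta(1+p)-\frac{qr}{y^2}+\Big\{z\mu\Big(2-\frac qy\Big)-2(1-z)(1+\mu-h)\Big\}.$$
The braces are absent on the branch where $\cut$ is set to zero, which requires $\mu\le0$ and $z\ge1$. Since $r/y\le V/T=\tilde\eta(y-q)$, we have $qr/y^2\le\tilde\eta q(1-q/y)$. Put
$$I_0=\eta(1+p)-\tilde\eta q-2(1+\mu-h),\qquad I_1=\eta(1+p)-\tilde\eta pq-2 .$$
If $\mu\ge0$, then $I\ge I_0$. If $\mu<0$ and the braces are present, then $z\le1$ and $q/y\ge qz$, so $I\ge(1-z)I_0+zI_1$. If they are absent, then $y\le1$ and $I\ge I_1$.

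Now $I_1\ge\eta-2-(\tilde\eta-\eta)^+\ge0$. Also
$$I_0\ge\eta-2+4h-\frac{\tilde\eta}{Q(1-h)} .$$
The right-hand side is concave in $h$ and non-negative at $h=0$ and $h=\hat h$. Hence $I\ge0$.
\end{proof}

This justifies a worst-case tuning of the kind anticipated in \cite{CR}.

\begin{corol}
Fix $\varrho>0$ and $\eta\in[\frac52\delta_F^0,\delta_s^0)$. Let $\mathcal P$ be a compact set of parameters satisfying Assumption~\ref{ass:plant} and \eqref{eq:rates}, and let $F_2$ exceed $\bar F^0$ and $\max_{\mathcal P}\bar F$. For $\hat F$ large enough, the single feedback \eqref{eq:law} makes extinction GES for the complete model with any parameters in $\mathcal P$.
\end{corol}
\begin{proof}
As $\hat F\to\infty$, the bound $\Sigma\ge(\eta-1)S/\tilde\eta$ shows that $\Sigma/f\to\infty$, uniformly for $0<F\le F_2$ and on $\mathcal P$. So $\cR\to0$ uniformly, and Theorem~\ref{th:robust} applies.
\end{proof}

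\begin{remark}
The values used in \cite{CR} are $\delta_F^0=0.04$, $\delta_M^0=0.1$, $\delta_s^0=0.12$, $\nu_E^0+\delta_E^0=0.035$ and $\eta=0.1$, with nominal offspring number $17.5$. They satisfy Assumption~\ref{ass:plant} and both tuning conditions of Theorem~\ref{th:robust}, for every $\hat F>\bar F^0$. Condition \eqref{eq:rates} holds for all errors of up to $10\%$ on $\delta_F$ and $\delta_s$.
\end{remark}

\section{Conclusions and discussion}\label{sec:concl}
Under Assumption~\ref{ass:plant}, the non-negative backstepping law of \cite{CR} stabilizes the complete model for all its admissible gains. For the dissipative feedbacks of Theorem~\ref{th:general}, extinction is decided by the function $\cR$, which the reduced model computes exactly. In this class, the lags of the aquatic phase and of the wild males cannot sustain periodic oscillations.

Several questions remain. We do not claim that dissipativity or the condition $\nu_E+\delta_E+\delta_M\ge\delta_F$ is necessary. The latter is used only in the last case of the proof of Proposition~\ref{prop:lyap}. The decay rate comes partly from compactness and is not explicit. The feedbacks also require continuous knowledge of $F$ and $M_s$. Sampled measurements, impulsive releases and spatial diffusion are not covered.

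\end{document}
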